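\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rest}{\mathcal{R}}

\title{A short analysis of the average cost of biased leader election}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of $n$ stations elects a \emph{leader} by repeatedly tossing
coins with a fixed bias $p\in(0,1)$. We give a short proof of Mohamed's
asymptotic formula for the average number of rounds, in corrected form.
The printed formula omits a periodic term, and we show that it is false
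without this term. The proof uses one series, evaluated at the second
smallest of $n$ uniform variables, and one inequality between two
densities. It gives an explicit error bound of order $1/n$. It also
determines the remainder in the formula, which had been estimated under
a conjecture and is in fact asymptotically periodic and positive.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that $n$ stations communicate through one channel, and that after
each time slot they all learn whether it carried no message, one message,
or a \emph{collision} of several messages. The stations do not know $n$,
and they must agree on a \emph{leader}. They can do so by tossing coins.
This paper is about the average time that this takes.

\subsection{Leader election problem}

Fix $p\in(0,1)$ and put $q=1-p$. Initially all stations are candidates.
In each round, every candidate transmits with probability $p$,
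independently of everything else. If somebody transmits, the silent
candidates are eliminated. If nobody does, all the candidates stay.

\begin{definition}[Algorithm cost]
For $n\ge2$, the cost $H_n$ is the number of rounds of coin tossing
needed to go from $n$ candidates to one.
\end{definition}

\subsection{Splitting process and nested intervals}

The possible histories of a station form a binary tree, whose nodes we
draw as intervals and call \emph{cells}. The only cell of level $0$ is
$(0,1]$. A cell $(a,a+\ell]$ of level $i$ has two children of level $i+1$:
the left child $(a,a+p\ell]$ and the right child $(a+p\ell,a+\ell]$.
For $y\in(0,1]$, let $I_i(y)$ be the cell of level $i$ containing $y$,
and let $a_i(y)$ be its left endpoint.

\subsection{Previous works}

\subsubsection*{The unbiased case}
For $p=1/2$, \citet{Prodinger} found that $\E(H_n)$ behaves like
$\log_2n+1/2$ plus a small periodic function of $\log_2n$ with mean zero.
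\citet{FMS} obtained the distribution of $H_n$, both by direct arguments
and by complex analysis. See \citet{Burnol} for a recent account,
including expansions to all orders.

\subsubsection*{The biased case}
For general $p$, \citet{JS} obtained the asymptotics of the distribution
and of the first two moments, by Poissonization, Mellin transforms and
analytic de-Poissonization. Their periodic function for the mean is
expressed through the values $\E(H_j)$ themselves. \citet{LP} treated all
moments with an urn model and techniques for extreme-value distributions.
The coupling theorem of \citet{JLL} covers many election rules. For the
present rule it applies when $p\ge1/2$, and gives the mean up to $o(1)$
with an unspecified periodic function.

\citet{Mohamed}, following the method of \citet{MR}, sought an explicit
integral for the oscillations. Theorem~1 of that paper reads
\begin{equation}\label{eq:printed}
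\E(H_n)=-\log_pn+\E\lceil\log_pt_2\rceil+F(\log_pn)+\Rest(n),
\end{equation}
where $t_2$ has density $ye^{-y}$. The periodic function $F$ and the
\emph{rest} $\Rest(n)$ are recalled in Section~\ref{sec:fluct}. Terms of
order $1/n$ are dropped in the proof, so \eqref{eq:printed} is to be read
up to $O(1/n)$. That proof iterates a functional equation for the Poisson
transform, de-Poissonizes the result, analyzes a hitting time case by
case, and estimates the resulting terms separately. The rest is then
bounded by a negative power of $n$, assuming a conjecture on the hitting
time.

\subsection{Related leader election algorithms}

If the election stops when all candidates are silent, its duration is
governed by the maximum of a geometric sample. Order statistics of a
continuous sample were used for this variant by \citet{BG} and
\citet{GH}. Splitting algorithms that search for the station with the
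best real-valued label are also used in relay selection; see \citet{SMY}.

\subsection{Overview}

Theorem~\ref{thm:main} proves \eqref{eq:printed} for every $p\in(0,1)$,
with the same $F$, the same $\Rest(n)$ and an explicit $O(1/n)$ error,
after one correction: \emph{a periodic term $D(\log_pn)$ must be added to
the right side}. This term occurs in the original proof, where it is
wrongly taken to be negligible. Corollary~\ref{cor:rest} evaluates the
rest unconditionally, and so recovers the expansion of the mean of
\citet{JS} with an explicit periodic function. The Appendix, which the
proofs do not use, shows that $D$ cannot be omitted, that the rest does
not tend to zero, and that the conjecture is false.

Several ingredients come from earlier work. Subdivisions of intervals in
the ratio $p:q$ are used for the distribution of $H_n$ by \citet{JS} and
\citet[Section~4]{Mohamed}. The two smallest points of a uniform sample,
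the limit $t_2$ and the division of the mean into three parts are in
\citet[Proposition~2, Lemma~1 and Theorem~1]{Mohamed}. No result of these
papers is assumed here.

The simplification is to run the election on the uniform sample itself
and to average over the smallest point at once. This leaves a function of
one variable, equal to a logarithm plus \emph{bounded} terms
(Section~\ref{sec:average}). A single inequality between densities then
handles all the bounded terms (Section~\ref{sec:asym}). No functional
equation, transform or de-Poissonization is needed, and the hitting time
appears only because the rest is defined through it.

\subsection{Notations}

Throughout, $n\ge2$, $\{z\}=z-\lfloor z\rfloor$, and
\[
\delta=\min(p,q),\qquad C=\frac1{p\delta},\qquad K=3C+\frac1{\ln(1/p)}.
\]
Let $t_j$ be the sum of the first $j$ terms of a sequence of independent
exponential variables of mean $1$. Its density is $y^{j-1}e^{-y}/(j-1)!$,
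so $\E(t_{n+1})=n+1$ and $\E(1/t_{n+1})=1/n$. Let $U_{1,n}<U_{2,n}$ be
the two smallest of $n$ independent uniform variables on $(0,1)$. We use
three textbook facts:
\begin{itemize}
\item $U_{2,n}$ has density $n(n-1)y(1-y)^{n-2}$ on $(0,1)$;
\item given $U_{2,n}=y$, the variable $U_{1,n}$ is uniform on $(0,y)$;
\item $U_{2,n}$ has the same distribution as $t_2/t_{n+1}$.
\end{itemize}
The endpoints of cells, multiplied by all integer powers of $p$, form a
countable set. It affects no expectation below, and the points $x,y$ are
always taken outside it.

\section{Average Cost of the Algorithm}\label{sec:average}

\subsection{Algorithm cost}

\begin{proposition}[Representation of the average cost]\label{prop:mean}
For $n\ge2$,
\[
\E(H_n)=\E\,\varphi(U_{2,n}),\qquad\text{where}\quad
\varphi(y)=\sum_{i\ge0}\Bigl(1-\frac{a_i(y)}y\Bigr).
\]
\end{proposition}

\begin{proof}
Give the stations independent uniform labels in $(0,1)$. Let a candidate
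with label $V$ transmit in round $i+1$ when $I_{i+1}(V)$ is the left child
of $I_i(V)$. The length of a cell is the product of the factors $p$ and
$q$ along its path, so this produces independent coins of bias $p$.

The election keeps the left child of the current cell if it contains a
label, and the right child otherwise. By induction, the candidates after
$i$ rounds are the stations with labels in the leftmost occupied cell of
level $i$, which is $I_i(U_{1,n})$. Hence $H_n>i$ exactly when this cell
also contains $U_{2,n}$, that is, when $U_{1,n}>a_i(U_{2,n})$. Given
$U_{2,n}=y$, this event has probability $1-a_i(y)/y$. Sum over $i\ge0$.
\end{proof}

\subsection{Three blocks of one series}

For $y>0$, put
\[
k=k(y)=\lfloor\log_py\rfloor,\qquad
m=m(y)=\Bigl\lceil\log_p\frac{y-p^{k+1}}q\Bigr\rceil .
\]
Then $p^{k+1}<y<p^k$, and therefore $m>k$. Define
\[
s(y)=\lceil\log_py\rceil-\log_py,\qquad
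f(y)=(m-k)\Bigl(1-\frac{p^{k+1}}y\Bigr),\qquad
r(y)=\sum_{i>m}\Bigl(1-\frac{a_i(y)}y\Bigr),
\]
where $r$ is defined, for the moment, only for $y<1$.

\begin{lemma}\label{lem:blocks}
For $0<y<1$,
\[
\varphi(y)=\log_py+s(y)+f(y)+r(y).
\]
The functions $s,f,r$ are nonnegative and invariant under $y\mapsto py$,
and $s+f+r\le C$.
\end{lemma}

\begin{proof}
The leftmost cell of level $i$ is $(0,p^i]$, and it contains $y$ exactly
when $i\le k$. For $i>k$, the leftmost cell of level $i$ inside the cell
$(p^{k+1},p^k]$ is $(p^{k+1},p^{k+1}+qp^{i-1}]$, and it contains $y$
exactly when $i\le m$. Thus
\begin{equation}\label{eq:blocks}
a_i(y)=0\ \ (i\le k),\qquad a_i(y)=p^{k+1}\ \ (k<i\le m),\qquad
a_i(y)>p^{k+1}\ \ (i>m).
\end{equation}
These three blocks contribute $k+1=\log_py+s(y)$, $f(y)$ and $r(y)$ to
$\varphi(y)$. Nonnegativity is clear.

Replacing $y$ by $py$ increases $k$ and $m$ by one. Moreover
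$a_{i+1}(py)=p\,a_i(y)$, because $(0,p]$ is subdivided as a scaled copy of
$(0,1]$. This gives the invariance. It is therefore enough to prove the
bound for $p<y<1$. Cells of level $i$ have length at most $(1-\delta)^i$,
so for such $y$,
\[
s(y)+f(y)+r(y)\le\varphi(y)\le\sum_{i\ge0}\frac{(1-\delta)^i}p=C.\qedhere
\]
\end{proof}

We extend $r$ to $(0,\infty)$ by the rule $r(py)=r(y)$. The invariance and
the bounds for $s,f,r$ then hold on the whole half-line.

\section{Asymptotic Analysis of the Average Cost}\label{sec:asym}

\subsection{Two densities and one inequality}

The next lemma contains all the estimates in $n$ that we need.

\begin{lemma}\label{lem:compare}
For $n\ge2$ and any measurable $g:(0,\infty)\to[0,C]$,
\begin{align}
\bigl|\E\,g(U_{2,n})-\E\,g(t_2/n)\bigr|&\le 3C/n,\label{eq:tv}\\
\bigl|\E\,(\log_p+g)(U_{2,n})-\E\,(\log_p+g)(t_2/n)\bigr|&\le K/n.
\label{eq:log}
\end{align}
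\end{lemma}

\begin{proof}
The bound \eqref{eq:tv} is trivial for $n=2$. For $n\ge3$, let $u(y)$ and
$v(y)=n^2ye^{-ny}$ be the densities of $U_{2,n}$ and $t_2/n$. On $(0,1)$,
\[
\frac{u(y)}{v(y)}=\Bigl(1-\frac1n\Bigr)(1-y)^{n-2}e^{ny}
\le\Bigl(1-\frac1n\Bigr)\Bigl(1-\frac2n\Bigr)^{n-2}e^2\le e^{3/n},
\]
since the maximum is at $y=2/n$ and $1-t\le e^{-t}$. Hence
$u-v\le(1-e^{-3/n})u\le3u/n$ everywhere, and
$\int(u-v)^-=\int(u-v)^+\le3/n$. This proves \eqref{eq:tv}.

Next,
$\E\log_pU_{2,n}-\E\log_p(t_2/n)=\E\ln(t_{n+1}/n)/\ln(1/p)$, and Jensen's
inequality gives
\[
0=-\ln\E(n/t_{n+1})\le\E\ln(t_{n+1}/n)\le\ln\E(t_{n+1}/n)\le1/n.
\]
Together with \eqref{eq:tv}, this proves \eqref{eq:log}.
\end{proof}

\subsection{Asymptotic fluctuations}\label{sec:fluct}

We recall the two quantities in \eqref{eq:printed}. With
$\rho(w)=(1-p^{1-\{w\}})/q$, the function $F$ is
\begin{equation}\label{eq:F}
F(z)=\int_0^\infty\bigl(1-p^{1-\{w\}}\bigr)
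\bigl(\lceil w+\log_p\rho(w)\rceil-\lfloor w\rfloor\bigr)\,ye^{-y}\,dy,
\qquad w=\log_py-z.
\end{equation}
For the rest, let $(A_j,B_j)_{j\ge0}$ be independent pairs, independent of
the uniform sample, equal to $(p,0)$ with probability $p$ and to $(q,p)$
with probability $q$. Put
\[
\pi_i=\prod_{j<i}A_j,\qquad\alpha_i=\sum_{j<i}\pi_jB_j,\qquad
\tau(x,y)=\inf\{i\ge1:\ \alpha_i>x\text{ or }\alpha_i+\pi_i<y\}.
\]
Let $\gamma_0<\gamma_1$ be the first two indices $j$ with $B_j=p$, and let
$\Omega_n$ be the event
$\lceil\log_pU_{1,n}\rceil=\lceil\log_pU_{2,n}\rceil$. With $k$ and $m$
evaluated at $U_{2,n}$,\footnote{In \citet{Mohamed}, $m(y)$ is written
$\lceil\log_p(\rho(\log_py)\,y)\rceil$, which is the same number by
\eqref{eq:dictionary} below. The indicator in equation (6) of that paper
has $\rho(U_{2,n})$ in place of $\rho(\log_pU_{2,n})$. This is a misprint,
as Lemma~1 there shows.}
\begin{equation}\label{eq:rest}
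\Rest(n)=\E\Biggl(\ind_{\Omega_n}\,\ind_{\{\gamma_0=k,\ \gamma_1=m\}}
\sum_{i=m+1}^{\tau(U_{1,n},U_{2,n})-1}\frac1{\pi_i}\Biggr).
\end{equation}

\begin{theorem}[Asymptotic behavior of the average cost]\label{thm:main}
For every $p\in(0,1)$ and $n\ge2$,
\[
\E(H_n)=-\log_pn+\E\lceil\log_pt_2\rceil+D(\log_pn)+F(\log_pn)
+\Rest(n)+\varepsilon_n,\qquad|\varepsilon_n|\le\frac Kn,
\]
where $F$ and $\Rest(n)$ are given by \eqref{eq:F} and \eqref{eq:rest}, and
\[
D(z)=\E\lceil\log_pt_2-z\rceil+z-\E\lceil\log_pt_2\rceil .
\]
The functions $D$ and $F$ have period $1$.
\end{theorem}

\begin{proof}
The periodicity is visible in the definitions. By
Proposition~\ref{prop:mean}, Lemma~\ref{lem:blocks}, and \eqref{eq:log}
with $g=s+f$,
\[
\E(H_n)=\E\lceil\log_p(t_2/n)\rceil+\E\,f(t_2/n)+\E\,r(U_{2,n})
+\varepsilon_n,\qquad|\varepsilon_n|\le K/n.
\]
It only remains to recognize the three expectations. The first is
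$-\log_pn+\E\lceil\log_pt_2\rceil+D(\log_pn)$, by the definition of $D$.

For the second, observe that at the point $p^w$,
\begin{equation}\label{eq:dictionary}
k=\lfloor w\rfloor,\qquad p^{k+1}/p^w=p^{1-\{w\}},\qquad
m=\lceil w+\log_p\rho(w)\rceil .
\end{equation}
So \eqref{eq:F} says that $F(z)=\E\,f(p^{-z}t_2)$, and
$\E\,f(t_2/n)=F(\log_pn)$.

For the third, condition on $(U_{1,n},U_{2,n})=(x,y)$ in \eqref{eq:rest}.
The intervals $J_i=(\alpha_i,\alpha_i+\pi_i]$ are nested cells, and
$J_{i+1}$ is the right child of $J_i$ exactly when $B_i=p$. In particular,
$J_i$ equals a given cell of level $i$ with probability equal to the
length of that cell. The event $\tau(x,y)>i$ means that $J_i$ contains $x$
and $y$, that is, $J_i=I_i(y)$ and $x>a_i(y)$. When $i>m$, by
\eqref{eq:blocks}, it forces $\gamma_0=k$, $\gamma_1=m$ and
$p^{k+1}<x<y<p^k$. Both indicators in \eqref{eq:rest} can therefore be
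removed, and the term of index $i>m$ has conditional mean
\[
\E\bigl(\pi_i^{-1}\ind_{\{J_i=I_i(y)\}}\bigr)\,\ind_{\{x>a_i(y)\}}
=\ind_{\{x>a_i(y)\}}.
\]
Summing over $i>m$, and averaging over $x\in(0,y)$ and then over $y$, we get
\begin{equation}\label{eq:restr}
\Rest(n)=\E\,r(U_{2,n}),
\end{equation}
as required.
\end{proof}

\subsection{Estimation of the rest}

Put $G(z)=\E\,r(p^{-z}t_2)$ and $\Phi=\E\lceil\log_pt_2\rceil+D+F+G$.
Equivalently,
\begin{equation}\label{eq:Phi}
\Phi(z)=\E\log_pt_2+\int_0^\infty(s+f+r)(p^{-z}y)\,ye^{-y}\,dy .
\end{equation}

\begin{corollary}\label{cor:rest}
For every $p\in(0,1)$, the functions $D,F,G,\Phi$ are continuous and have
period $1$. For $n\ge2$,
\[
\bigl|\Rest(n)-G(\log_pn)\bigr|\le\frac{3C}n,\qquad
\bigl|\E(H_n)+\log_pn-\Phi(\log_pn)\bigr|\le\frac Kn .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:restr}, the first bound is \eqref{eq:tv} with $g=r$. By
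Proposition~\ref{prop:mean} and Lemma~\ref{lem:blocks}, the second is
\eqref{eq:log} with $g=s+f+r$. Up to an additive constant, each of the
four functions has the form
\[
\E\,g(p^{-z}t_2)=\int_0^\infty g(y)\,p^{2z}y\,e^{-p^zy}\,dy,
\]
where $g$ is $s$, $f$, $r$ or their sum. The left side is periodic because
$g(py)=g(y)$. The right side is continuous by dominated convergence.
\end{proof}

\begin{remark}
As a check, take $p=1/2$, so that $1-a_i(y)/y=\{2^iy\}/(2^iy)$. With
$\gamma$ denoting Euler's constant,
\[
\int_{1/2}^1\varphi(y)\,\frac{dy}y=\int_{1/2}^\infty\frac{\{t\}}{t^2}\,dt
=\ln2+1-\gamma .
\]
The integral in \eqref{eq:Phi} therefore has mean
$(\ln2+1-\gamma)/\ln2-1/2$ over a period. Since
$\E\log_pt_2=-(1-\gamma)/\ln2$, the mean of $\Phi$ is $1/2$, the constant
found by \citet{Prodinger}.
\end{remark}

\section{Appendix}

We justify the differences between the statements above and those of
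\citet{Mohamed}. Conjecture~1 of that paper asserts that
$\E(\delta^{-2\tau(x,x)})$ is bounded in $x$, and Section~3.3 there uses it
to conclude that $\Rest(n)\to0$.

\begin{proposition}
For every $p\in(0,1)$:
\begin{enumerate}
\item[(i)] $D(\log_pn)$ does not tend to $0$, so \eqref{eq:printed} is
false even if an error $o(1)$ is allowed;
\item[(ii)] $\liminf_n\Rest(n)>0$, and $D(\log_pn)+\Rest(n)$ does not tend
to $0$ either;
\item[(iii)] $\E(\delta^{-2\tau(x,x)})=\infty$ for $0<x<1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $\lceil t\rceil-t=\{-t\}$, the function $D(z)$ differs by a
constant from $\E\{z-\log_pt_2\}$. For real $c$ we have
$\int_0^1\{z-c\}e^{-2\pi\mathrm{i}z}\,dz
=\frac{\mathrm{i}}{2\pi}e^{-2\pi\mathrm{i}c}$. Hence
\[
\int_0^1D(z)e^{-2\pi\mathrm{i}z}\,dz
=\frac{\mathrm{i}}{2\pi}\,\E\Bigl(t_2^{\,2\pi\mathrm{i}/\ln(1/p)}\Bigr)
=\frac{\mathrm{i}}{2\pi}\,
\Gamma\Bigl(2+\frac{2\pi\mathrm{i}}{\ln(1/p)}\Bigr)\ne0,
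\]
and $D(z)\ne0$ for some $z$. Along $n_j=\lfloor p^{z-j}\rfloor$ we have
$\log_pn_j+j\to z$. By continuity and periodicity, $D(\log_pn_j)\to D(z)$.
Theorem~\ref{thm:main} then contradicts \eqref{eq:printed}.

(ii) Every term of the series $r$ is positive, so $G>0$ everywhere. Being
continuous and periodic, $G$ has a positive minimum, and
Corollary~\ref{cor:rest} gives the first claim. Along
$n_j=\lfloor p^{-j}\rfloor$, the sum $D(\log_pn_j)+\Rest(n_j)$ tends to
$D(0)+G(0)=G(0)>0$.

(iii) The event $J_i=I_i(x)$ has probability at least $\delta^i$ and
implies $\tau(x,x)>i$. Thus $\E(\delta^{-2\tau(x,x)})\ge\delta^{-i}$ for
every $i$.
\end{proof}

\end{document}
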